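# The Limits of Straightforward Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimmer, Shu and Wang accelerated gradient descent on smooth convex functions using halved copies of stepsize blocks $\mathfrak h^{(k)}$. These are *straightforward*: once the objective gap is below a threshold $\Delta$, they descend at least as fast as on a linear slope. With $\rho=1+\sqrt2$, those authors proved $\Delta=\Omega(\rho^{-4k})$, conjectured $\Omega(\rho^{-2k})$, and expected their blocks to be the longest possible. We compute $\Delta$ in closed form for every $k\ge1$, in unrestricted dimension. The conjecture is true and cannot be strengthened. The expected maximality holds locally for every $k\geq1$ but fails globally for every $k\ge3$, where we construct longer straightforward patterns with $\Delta=\Omega(\rho^{-k})$. The exact maximum length remains open.

## 1 Introduction

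Let $f$ be a convex function with an $L$-Lipschitz gradient and a minimizer $x_\star$, and write $f_\star=f(x_\star)$. After rescaling, $L=1$. A *pattern* $h=(h_0,\dots,h_{t-1})$ of positive stepsizes generates the iterates
$$x_{i+1}=x_i-h_i\nabla f(x_i).$$
Its *length* is $H=\sum_i h_i$. Let $p(\delta)$ be the supremum of $f(x_t)-f_\star$ over all instances, in all dimensions, with $\|x_0-x_\star\|\le1$ and $f(x_0)-f_\star\le\delta$. Grimmer [4] called $h$ *straightforward* with parameter $\Delta>0$ if
$$p(\delta)\le\delta-H\delta^2\qquad\text{for all }\delta\in[0,\Delta].$$
We write $\Delta(h)$ for the supremum of such parameters. The length measures how fast a pattern descends, and the parameter determines how early it can be used.

Grimmer, Shu and Wang [5] constructed blocks $\mathfrak h^{(k)}$ with $2^{k+1}-1$ steps, middle step $\mu_k$, and length $H_k=2\mu_k-2=\Theta(\rho^k)$. From the bound $\Delta(\mathfrak h^{(k)}/2)=\Omega(\rho^{-4k})$, they obtained a best-iterate rate of $O(T^{-1.0564})$ for functions with bounded sublevel sets. They left two questions about the reach of this approach.

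The first concerns the *parameter*. Their Conjecture 3.1 predicts $\Omega(\rho^{-2k})$, which would raise their exponent to $1.119$. They also noted that $\Omega(\rho^{-k})$ would give the silver exponent $\nu=\log_2\rho\approx1.2716$. We prove that for every $k\ge1$,
$$\Delta(\mathfrak h^{(k)}/2)=\frac{s_k}{1-\sqrt{s_k}}\sim\frac{2}{\mu_k^2},\qquad s_k=\frac{4}{\mu_k^2+2+\sqrt{(\mu_k-1)(\mu_k^3-4)}}.\tag{1.1}$$
So the conjectured order is exact, and no better estimate of this parameter can take their analysis past the exponent $2\nu/(1+\nu)\approx1.1195$. The table compares (1.1) with the values computed in [5] from a semidefinite sufficient condition.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Numerical [5] | $9.33\cdot10^{-2}$ | $1.28\cdot10^{-2}$ | $2.03\cdot10^{-3}$ | $3.34\cdot10^{-4}$ | $5.63\cdot10^{-5}$ |
| Formula (1.1) | $4/35$ | $1.43\cdot10^{-2}$ | $2.12\cdot10^{-3}$ | $3.41\cdot10^{-4}$ | $5.66\cdot10^{-5}$ |

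The second question concerns the *length*. In [5, Section 3.2], the authors state their belief that no straightforward pattern with $2^{k+1}-1$ steps is longer than $\mathfrak h^{(k)}$. They prove this for $k=0$, and for $k=1$ among symmetric patterns. For every $k\ge3$, we give a pattern with that many steps and
$$H\ge1.002\,H_k,\qquad\Delta\ge\frac1{2000H}=\Omega(\rho^{-k}).\tag{1.2}$$
Its length is optimal up to a constant factor, and so is its parameter given that length. Such patterns cannot be reached by a small perturbation: for every $k\ge1$, the block $\mathfrak h^{(k)}$ is a strict local maximizer of length, even among patterns required only to give $f(x_t)\le f(x_0)$.

In related work, Altschuler and Parrilo [1] attained the exponent $\nu$ by other means. The works [6, 7, 12] improved the constants and developed rules for composing schedules, and [13] attained $2\nu/(1+\nu)$ at every iterate. A sequence of lower bounds, including [9, 11], led to the theorem of Jeong and Hong [8] that $T^{-\nu}$ is optimal up to a constant. These lower bounds determine orders of convergence, but not $\Delta(h)$ or exact comparisons of length. We obtain no new convergence exponent.

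The rest of this section defines the patterns. Section 2 reduces the computation of $\Delta(h)$ to a family of inequalities, and Section 3 gives the main results. Section 4 supplies the certificates they use. Section 5 constructs the hard instances behind local maximality.

### 1.1 The Building Blocks and Our Longer Patterns

The *size* of a possibly empty pattern is one plus its length. Following [7], the *join* of patterns $a,a'$ of sizes $A,B$ is
$$a\bowtie a'=[a,1+c,a'],\qquad\text{where }c>0\text{ solves }c(A+c+B)=AB.$$
The silver patterns are $\pi^{(0)}=[\ ]$ and $\pi^{(n)}=\pi^{(n-1)}\bowtie\pi^{(n-1)}$. The pattern $\pi^{(n)}$ has $2^n-1$ steps, size $\rho^n$, and middle step $1+\rho^{n-2}$.

Given patterns $a_1,\dots,a_m$ of sizes $B_1,\dots,B_m$, consider
$$h=[1+c_1,a_1,\dots,1+c_m,a_m,\ \ 1+c,\ \ a_m,1+c_m,\dots,a_1,1+c_1].\tag{1.3}$$
Put $\ell_0=1$, $\ell_j=\ell_{j-1}+c_j+B_j$ and $w_j=2\ell_j-1$, so that $H=w_m+c$. The *critical* coefficients are defined by
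$$W_0=1,\quad W_j(W_j-W_{j-1})=2B_j,\quad c_j=B_j\frac{W_{j-1}}{W_j},\quad c=W_m^2,\tag{1.4}$$
with $W_j>0$. They give $w_j=W_j^2$ and $H=2W_m^2$.

By the identities in [5, Appendix B.2], $\mathfrak h^{(k)}$ is the critical pattern with $m=k$ and $a_j=\pi^{(j-1)}$. From now on $W_j$ refers to this choice, and $r_j=W_{j-1}/W_j$. Thus $\mu_k=1+W_k^2$. We write $\mathfrak r^{(k)}$ for the part of $\mathfrak h^{(k)}$ after its middle step.

For $k\ge3$, our pattern $\tilde{\mathfrak h}^{(k)}$ instead uses the $m=k-1$ pieces
$$\pi^{(0)},\dots,\pi^{(k-4)},\qquad\pi^{(k-2)},\qquad\pi^{(k-2)}\bowtie\big(\pi^{(k-2)}\bowtie\pi^{(k-3)}\big).$$
The first group is absent when $k=3$. Let $\tilde W_j$ be the resulting sequence in (1.4). We multiply all the critical coefficients $c_j$ and $c$ by $1-\eta$, where $\eta=10^{-3}$. The result has $2^{k+1}-1$ steps. For example, $\tilde{\mathfrak h}^{(3)}$ has length about $61.19$, while $H_3\approx61.04$.

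## 2 Supporting Lines and Straightforwardness

Fix a pattern of length $H$. For $0<s\le1/(2H+1)$, set
$$\theta=\frac{2Hs}{1-s}\in(0,1],\qquad\Psi(s)=\frac{s}{1-\sqrt s}.$$
Equivalently, $s=\theta/(2H+\theta)$. We call the pattern *tight at $s$* if every instance satisfies
$$f(x_t)-f_\star\le(1-\theta)(f(x_0)-f_\star)+\frac{\theta s}{2}\|x_0-x_\star\|^2.\tag{2.1}$$

**Lemma 2.1.**

(a) *If $h$ is tight at every $s\in(0,\bar s]$, then $\Delta(h)\ge\Psi(\bar s)$.*

(b) *If an instance with $\|x_0-x_\star\|=1$ and initial gap above $\Psi(s)$ gives equality in (2.1), then $\Delta(h)\le\Psi(s)$.*

(c) *Every straightforward pattern has $\Delta(h)\le\Psi(1/(2H+1))$.*

*Proof.* Let $\Lambda_s(\delta)=(1-\theta)\delta+\theta s/2$. For $\delta\geq0$,
$$\Lambda_s(\delta)\le\delta-H\delta^2\iff(\delta-s)^2\le s\delta^2\iff\frac{s}{1+\sqrt s}\le\delta\le\Psi(s).\tag{2.2}$$
Tightness gives $p\le\Lambda_s$. Taking $\delta=\Psi(s)$ for each $s\le\bar s$ proves (a).

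Now start at $x_0=1$ on the Huber function whose derivative is the projection of $x$ onto $[-s,s]$. All iterates stay in $[s,1]$. The initial gap is $\delta_s=s-s^2/2<\Psi(s)$, and the final gap is $\delta_s-Hs^2=\Lambda_s(\delta_s)$. When $s=1/(2H+1)$, the line $\Lambda_s$ is horizontal, so $p\ge\Lambda_s$ on $[\delta_s,\infty)$. With (2.2), this proves (c).

For (b), note that replacing $(f,x_0)$ by $(\lambda f(\cdot/\sqrt\lambda),\sqrt\lambda x_0)$ multiplies both gaps and the squared distance by $\lambda$. These three quantities add under orthogonal sums. Combining the given instance with the Huber instance therefore gives $p\ge\Lambda_s$ on an interval extending past $\Psi(s)$. Apply (2.2) again. ∎

## 3 Sharp Bounds on Straightforward Patterns

Our guarantees rest on one lemma, whose proof is deferred to Section 4.

**Lemma 3.1.** (a) *Let $h$ have the form (1.3), where each $a_j$ is a halved silver pattern or is built from the empty pattern by joins. Suppose $\theta<1$, all of $c,c_1,\dots,c_m$ are nonnegative, and*
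$$\frac{c_j^2}{B_j^2}\Big(1+\frac{\theta s\,\ell_m}{1-\theta}\Big)\le\frac{w_{j-1}}{w_j}\qquad(1\le j\le m),\tag{3.1}$$
$$\frac{c^2}{w_m}\le(1-\theta)w_m+\theta s\,\ell_m^2.\tag{3.2}$$
*Then $h$ is tight at $s$. If $a_1$ is empty, the conditions on $c_1$ may be replaced by $-\frac12\le c_1\le0$.*

(b) *For $k\ge1$, the pattern $\mathfrak r^{(k)}$ is tight at every $s\in(0,1/(2H+1)]$.*

### 3.1 The Exact Parameter of the Building Blocks

**Theorem 3.2.** *Formula (1.1) holds for every $k\ge1$. In particular, $\Delta(\mathfrak h^{(k)}/2)=\Theta(\rho^{-2k})$.*

*Proof.* Let $b=\mu_k/2\ge5/2$. The pattern $\mathfrak h^{(k)}/2$ has the form (1.3) with
$$c_j=\frac{r_j\rho^{j-1}-1}{2},\qquad B_j=\frac{\rho^{j-1}+1}{2},\qquad w_j=\frac{W_j^2+1}{2},\qquad c=b-1.$$
In particular, $w_k=b$, $\ell_k=(b+1)/2$ and $H=2b-1$. Condition (3.2) becomes
$$\tfrac12b(b+1)^2s^2-(2b^2+1)s+1\ge0.$$
The discriminant is $(2b-1)(2b^3-1)\ge b^4$, and the smaller root is $s_k$. So (3.2) holds for $s\le s_k$, with equality at $s_k$. Moreover,
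$$s_k\le\frac{2}{3b^2}<\frac1{2H+1},\qquad\Psi(s_k)\le\frac1{b^2}.$$

We check (3.1) for $s\le s_k$. The index $j=1$ is exempt, since $a_1$ is empty and $c_1=-1/4$. Suppose $2\le j\le k$. Then $c_j\ge0$ because $r_j\geq1/2$ (Appendix A.2). Also $b>6$, so $\theta\le4bs<1/2$. Since $\rho^{j-1}=2B_j-1\le b$,
$$\frac{\theta s\,\ell_k}{1-\theta}\le\frac1b\le\rho^{1-j}.$$
Together with $c_j/B_j\le r_j/(1+\rho^{1-j})$ and $w_{j-1}/w_j\ge r_j^2$, this gives (3.1). Lemmas 3.1 and 2.1(a) yield $\Delta\ge\Psi(s_k)$.

For the converse, we use an asymmetric version of the Huber example in [5, Section 3.2]; see also [10]. Let $f(0)=0$, and let $f'(x)$ be the projection of $x$ onto $[-c/b,1]$. Start at $x_0=\ell_k$, where the gap is $b/2$. The first half of the pattern reaches $1$, and the middle step reaches $-c$. The second half sees the constant gradient $-c/b$ and ends with gap $c^2/(2b)$.

On this instance, (2.1) is exactly (3.2), so equality holds at $s_k$. After scaling to unit distance, the initial gap is $2b/(b+1)^2>1/b^2\geq\Psi(s_k)$. Lemma 2.1(b) completes the proof. ∎

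### 3.2 Limits Valid for Every Pattern

**Theorem 3.3.** *Every straightforward pattern satisfies*
$$\Delta(h)\le\frac{1}{2H+1-\sqrt{2H+1}},$$
*with equality for $h=\mathfrak r^{(k)}$ and every $k\ge1$.*

*Proof.* The bound is Lemma 2.1(c). Equality follows from Lemmas 3.1(b) and 2.1(a). ∎

So the second half of each block has the largest parameter that its length permits.

The order of the maximum length follows from a result of Jeong and Hong [8, Theorem 2.2], which we now state. Let $\kappa>1$. Suppose an $n$-step schedule has $\sup\|x_n-x_\star\|/\|x_0-x_\star\|<1$ over all $1$-smooth, $1/\kappa$-strongly convex instances. Then for $0<y\le\kappa$, at most $Cny^{-1/\nu}$ of its steps are at least $y$, where $C$ is an absolute constant.

**Proposition 3.4.** *Every straightforward pattern with $t$ steps has $H\le C't^\nu$, where $C'$ is absolute.*

*Proof.* Take $\kappa>\max\{1,1/\Delta(h)\}$. A $1/\kappa$-strongly convex instance with gap $\delta>0$ has $\|x_0-x_\star\|^2\le2\kappa\delta$. After rescaling, straightforwardness shows that $h$ multiplies the gap by at most $1-H/(2\kappa)$. So enough repetitions of $h$ satisfy the hypothesis above.

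Divide the resulting count by the number of repetitions and let $\kappa\to\infty$. At most $Cty^{-1/\nu}$ steps of $h$ are at least $y$, for every $y>0$. Thus the $i$th largest step is at most $(Ct/i)^\nu$. Summing over $i$ proves the claim, since $\nu>1$. ∎

### 3.3 The Building Blocks Are Locally but Not Globally Longest

**Theorem 3.5.** *For every $k\ge3$, the pattern $\tilde{\mathfrak h}^{(k)}$ is straightforward and satisfies (1.2).*

*Proof.* The critical coefficients have $c_j\le B_j$, so after shrinking them,
$$(1-\eta/2)\tilde W_j^2\le w_j\le\tilde W_j^2.$$
Appendix A.1 shows that $\tilde W_m\ge1.0015\,W_k$ and $\tilde W_m^2=O(\rho^k)$. Therefore $H\ge(2-3\eta/2)\tilde W_m^2\ge1.002\,H_k$ and $H=O(\rho^k)$.

Let $\theta\le\eta$. Since $s\le\theta/(2H)$ and $\ell_m\le H$, we have $\theta s\ell_m/(1-\theta)\le\eta$. So (3.1) follows from $(1-\eta)^2(1+\eta)\le1-\eta/2$. Likewise, (3.2) follows from $(1-\eta)^2\le(1-\eta)(1-\eta/2)^2$. Lemmas 3.1 and 2.1(a), with $\bar s$ corresponding to $\theta=\eta$, give $\Delta\ge\Psi(\bar s)\ge\bar s/(1-\bar s)=\eta/(2H)$. ∎

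The choice of pieces is guided by [3, 7, 12], which improve on the seven-step schedule $\mathfrak r^{(3)}$ for the final objective gap (see [6, Remark 5]).

Call $h$ a *descent pattern* if $f(x_t)\le f(x_0)$ on every instance. By scaling, straightforward patterns are descent patterns. So is $\mathfrak h^{(k)}$, since it is a limit of straightforward patterns [5, Lemma 3.1].

**Theorem 3.6.** *For each $k\ge1$ there is $\varepsilon_k>0$ such that every descent pattern with $2^{k+1}-1$ steps and $\|h-\mathfrak h^{(k)}\|\le\varepsilon_k$ satisfies*
$$H\le H_k-\varepsilon_k\|h-\mathfrak h^{(k)}\|.$$

We prove this in Section 5. We do not estimate $\varepsilon_k$.

## 4 A Recursive Certificate for Straightforwardness

The two lemmas below extend the composition rules of [7, 12], which build on the recursive gluing of [1]. Our versions weight the initial gap and distance simultaneously, and they allow joining steps below the critical value.

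Every $1$-smooth convex $f$ is the Moreau envelope of a closed convex function $F$ [2, Theorem 18.15]. With $g=\nabla f(x)$ and $z=x-g$, we have $g\in\partial F(z)$ and
$$f(x)=F(z)+\tfrac12\|g\|^2\le F(u)+\tfrac12\|x-u\|^2\qquad\text{for all }u.$$
Also $F(x_\star)=f_\star$. For weights $\alpha,\beta\ge0$, not both zero, put
$$V(\ell)=\alpha(2\ell-1)+\beta\ell^2,\qquad E=2\alpha(f(x_0)-F(u))+\beta\|x_0-u\|^2.$$
Let $x,g,z$ refer to the last iterate of a pattern of size $\ell=H+1$. We use two properties, each required for all $f$, $x_0$ and $u\in\operatorname{dom}F$.

- The pattern is *$(\alpha,\beta)$-proximal* if
$$2(\alpha+\beta\ell)(F(z)-F(u))+\beta\|z-u\|^2+V(\ell)\|g\|^2\le E.\tag{4.1}$$
  *Proximal* alone means $(0,1)$-proximal.
- For $\theta\in(0,1]$, it is *$\theta$-terminal* if $2(f(x)-F(u))\le E$ with $\alpha=1-\theta$ and $\beta=\theta^2/(2H+\theta)$.

Taking $u=x_\star$ shows that a $\theta$-terminal pattern satisfies (2.1). The empty pattern is $1$-terminal and is $(\alpha,\beta)$-proximal for all weights.

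**Lemma 4.1.** *Let $a$ be $(\alpha,\beta)$-proximal of size $A$, let $a'$ be proximal of size $B$, and put $\ell=A+c+B$. Then $[a,1+c,a']$ is $(\alpha,\beta)$-proximal in either of two cases:*

(i) *$c\ge0$ and $c^2V(\ell)\le B^2V(A)$;*

(ii) *$a,a'$ are empty and $-\frac12\le c\le0$.*

*Proof.* Translate so that $u=0$ and $F(0)=0$. Let $(z,g)$ be the values after $a$, and let $(z',g')$ be the final values. The pattern $a'$ starts at $y=z-cg$. Put
$$\Phi=F(z)-F(z'),\qquad e=z-z',\qquad\omega=2\alpha+2\beta(A+c).$$
We first claim that
$$E\ge\omega F(z)+\beta\|y\|^2+(V(A)-\beta c^2)\|g\|^2.$$
In case (i), this follows from (4.1) and $F(z)\le\langle g,z\rangle$. In case (ii), the difference of the two sides is $2\beta(1+c)(\langle g,z\rangle-F(z))\ge0$.

Since $a'$ is proximal, $\|y\|^2\ge2BF(z')+\|z'\|^2+B^2\|g'\|^2$. Set $K=V(\ell)-\beta B^2>0$ and note that $V(A)-\beta c^2=K-\omega(B+c)$. It now suffices to prove
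$$\|g'\|^2\le\|g\|^2+\xi\big(\Phi-(B+c)\|g\|^2\big)\tag{4.2}$$
for $\xi=\omega/K$. The values of $\xi$ for which (4.2) holds form an interval.

In case (i), the hypothesis gives $0\le\omega/K\le(B-c)/B^2$. Applying the proximal inequality for $a'$ at the points $z$ and $z'$ gives
$$B^2\|g'\|^2\le c^2\|g\|^2+2B\Phi-\|e\|^2,\qquad B^2\|g'\|^2\le\|e-cg\|^2.$$
Adding these and using $\Phi\le\langle g,e\rangle$ proves (4.2) for $\xi=(B-c)/B^2$. Inserting $\|e\|^2\ge2(B+c)\Phi-(B+c)^2\|g\|^2$ into the first proves it for $\xi=-2c/B^2\le0$.

In case (ii), $0\le\omega/K\le1$. A step of size at most one does not increase the gradient norm, which is (4.2) for $\xi=0$. Since $e=cg+g'$ and $c\le0$, we also get $\Phi\ge\langle g',e\rangle\ge\|g'\|^2+c\|g\|^2$. This is (4.2) for $\xi=1$. ∎

**Lemma 4.2.** *Let $h=[a,1+c,a']$ have length $H$, and put $\alpha=1-\theta$ and $\beta=\theta^2/(2H+\theta)$. Suppose $a$ is $(\alpha,\beta)$-proximal of size $A$, and $a'$ is $1$-terminal of length $(w-1)/2$. Then $h$ is $\theta$-terminal in either of two cases:*

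(i) *$c\ge0$ and $c^2\le wV(A)$;*

(ii) *$a,a'$ are empty, $\theta=1$, and $-\frac12\le c\le0$.*

*Proof.* Write $V=V(A)$. In case (ii), $V=1/(3+2c)$ and $w=1$. So in both cases $c+V\ge0$ and $c^2\le wV$. Put $R=\theta/\beta-A$. From $2H+1=2A+2c+w$ we obtain
$$R\ge A+2c+w,\qquad\beta R^2=2c+w+V.$$
In particular, $\lambda=(c+w)/R$ lies in $(0,1)$.

Again take $u=0$ and $F(0)=0$, and let $(z,g)$ be the values after $a$. The terminal inequality for $a'$ at the point $(1-\lambda)z$, with convexity of $F$, gives
$$2f(x_t)\le2(1-\lambda)F(z)+\|\lambda z-cg\|^2/w.$$
Combine this with (4.1) for $a$. In the resulting lower bound on $E-2f(x_t)$, the coefficient of $F(z)$ is $-2(c+V)/R\le0$. Writing $z=Rv$ and using $F(z)\le\langle g,z\rangle$, we get
$$\begin{aligned}E-2f(x_t)&\ge(2c+w+V)\|v\|^2-2(c+V)\langle g,v\rangle+V\|g\|^2-\frac{\|(c+w)v-cg\|^2}{w}\\&=\Big(V-\frac{c^2}{w}\Big)\|v-g\|^2\ge0.\qquad∎\end{aligned}$$

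*Proof of Lemma 3.1.* For the weights $(0,1)$, case (i) of Lemma 4.1 reads $0\le c\ell\le AB$. So joins of proximal patterns are proximal. Halved silver patterns are proximal too. Case (ii) covers $\pi^{(1)}/2$, and for $n\ge2$ the middle step of $\pi^{(n)}/2$ has
$$0\le4c\ell=(\rho^{n-2}-1)(\rho^n+1)\le\rho^{2n-2}\le4AB.$$

(a) Take $(\alpha,\beta)=(1-\theta,\theta s)$. Then $V(\ell_{j-1})\ge\alpha w_{j-1}$ and $V(\ell_j)\le(\alpha+\beta\ell_m)w_j$. By (3.1) and repeated use of Lemma 4.1, the first half of $h$ is $(\alpha,\beta)$-proximal.

Condition (3.1) also gives $c_j^2\le w_{j-1}B_j^2/w_j$. Lemma 4.2 with $\theta=1$ then shows inductively that $[a_j,1+c_j,\dots,a_1,1+c_1]$ is $1$-terminal. In both inductions, case (ii) covers the exceptional $c_1$. Finally, (3.2) allows Lemma 4.2 to be applied at the middle step.

(b) For all weights and all $A\ge1$, we have $V(\rho A)\le\rho^2V(A)$. By Lemma 4.1, every silver pattern is therefore $(\alpha,\beta)$-proximal for all weights.

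Write $\mathfrak r^{(k)}=[\pi^{(k-1)},1+c_k,\mathfrak r^{(k-1)}]$, with $\mathfrak r^{(0)}$ empty, and let $A=\rho^{k-1}$. At $\theta=1$, the condition of Lemma 4.2(i) holds with equality by (1.4). So $\mathfrak r^{(k)}$ is $1$-terminal by induction. The condition persists for smaller $\theta$, because $2H+1\ge2A$ gives
$$V(A)-\frac{A^2}{2H+1}\ge(1-\theta)(2A-1)-\frac{(1-\theta^2)A^2}{2H+1}\ge0.\qquad∎$$

## 5 Proof of Theorem 3.6 and Construction of Hard Instances

As in [9], we use trajectories whose gradients are constant between selected steps. A single scalar trajectory of this kind need not come from a convex function. We will find an orthogonal sum of them that does, with weights that penalize an increase in every step equally. Jeong and Hong [8] use such a sum over five partitions of four intervals. Our base case has that shape, and we extend it across all scales without loss.

### 5.1 Partitions and Their Trajectories

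Let $t=2^{k+1}-1$ and let $h$ be near $\mathfrak h^{(k)}$. A *node* of level $n$ is a dyadic interval of $2^n$ indices in the *root* $\{0,\dots,t\}$. A non-root node is *left* if it contains $0$, *right* if it contains $t$, and *inner* otherwise.

In this section, $A<B$ denote the halves of a node $I$, and $I^+$ denotes its parent. Let $1+c_I$ be the step leading from $A$ to $B$, and let $\ell_I$ be the size of the pattern inside $I$. Set
$$\lambda_I=u_I=\ell_I\quad(I\text{ inner}),\qquad\lambda_I=u_I^2=2\ell_I-1\quad(I\text{ left or right}),\qquad u_{\rm root}=1.$$
For nodes of positive level, put $\gamma_I=\log\big(c_Iu_I/(u_Au_B)\big)$.

At $\mathfrak h^{(k)}$, inner nodes of level $n$ have $(u_I,c_I)=(\rho^n,\rho^{n-2})$. Left and right nodes have $(u_I,c_I)=(W_n,r_n\rho^{n-1})$, and $c_{\rm root}=W_k^2$. So every $\gamma_I$ vanishes there.

Let $P$ be a partition of the root into non-root nodes, called its *cells*. A node is *split* if it strictly contains a cell. Define scalars $x_{i+1}=x_i-h_ig_i$, with $g_i$ constant on each cell, as follows.

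- On the first cell $J$, take $g_i=1/u_J$ and $x_0=\ell_J/u_J$.
- On each later cell $J$, take $g_i=x_{\min J}/\lambda_J$.

Then $z_i=x_i-g_i$ vanishes at the end of every cell but the last. The gradients alternate in sign from cell to cell, and $z_ig_i\ge0$. Multiplying the ratios across cells gives
$$2z_0g_0+g_0^2=1,\qquad2z_tg_t+g_t^2=e^{2\Gamma_P},\qquad\Gamma_P=\sum_{I\text{ split}}\gamma_I.\tag{5.1}$$

Now choose $P$ at random and regard $x_i,g_i,z_i$ as vectors in the finite-dimensional space $L^2$. Suppose that
$$Q_{ij}:=\mathbb E[z_i(g_i-g_j)]\ge0\qquad\text{for all }i,j.\tag{5.2}$$
Then $g_i$ is the projection of $x_i$ onto $\mathcal K=\operatorname{conv}\{0,g_0,\dots,g_t\}$. So these vectors form a gradient descent trajectory of
$$f(x)=\max_{y\in\mathcal K}\ \big\{\langle y,x\rangle-\tfrac12\|y\|^2\big\},$$
which is convex, $1$-smooth and minimized at zero. By (5.1) and Jensen's inequality, *a descent pattern has $\mathbb E\,\Gamma_P\le0$ under every law satisfying (5.2).*

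For $i\ne j$, let $I$ be the smallest node containing both, and let $J$ be its half containing $i$. Call $(i,j)$ *trivial* if $J$ is a singleton, or if $J$ is not right and $i=\max J$. For such pairs, $z_i(g_i-g_j)=0$ for all $P$ and $h$: either $I$ is split and $z_i=0$, or it is not and $g_i=g_j$.

For non-root nodes of positive level, define the following numbers at $\mathfrak h^{(k)}$:
$$q_I=\frac{1/\lambda_I+1/c_{I^+}}{1/\lambda_I+1/c_I},\qquad p_I=q_Ip_{I^+},\qquad p_{\rm root}=1.\tag{5.3}$$
Appendix A.2 shows that $0<q_I\le1/2$.

**Lemma 5.1.** *At $h=\mathfrak h^{(k)}$, there is a law $\mathbb P$ that splits each node $I$ of positive level with probability $p_I$ and has $Q_{ij}>0$ for all nontrivial pairs.*

*Proof of Theorem 3.6.* Put $G=\sum_Ip_I\gamma_I$ and $N=\max_P\Gamma_P-G$. By continuity, there is $\xi>0$ such that mixing $\mathbb P$ with weight $\xi$ on any single partition preserves (5.2) for all $h$ near $\mathfrak h^{(k)}$. Every nearby descent pattern therefore satisfies $G\le-\xi N$.

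Splitting nodes independently with conditional probabilities $q_I$ gives a law of full support under which $\Gamma_P$ has mean $G$. So $N\ge0$. Moreover, $N=G=0$ forces every $\Gamma_P$, and hence $\gamma$, to vanish. By homogeneity, $N+|G|$ is at least a positive multiple of $\|\gamma\|$.

The Jacobian of $h\mapsto\gamma$ is triangular with positive diagonal when nodes are ordered by level. Combining these facts, there is $\varepsilon>0$ such that all nearby descent patterns have
$$G\le-\varepsilon\|h-\mathfrak h^{(k)}\|.$$

Finally, at $\mathfrak h^{(k)}$,
$$\frac{\partial G}{\partial c_I}=\frac{p_I}{c_I}-\sum_{I\subseteq J\ne{\rm root}}\frac{p_{J^+}-p_J}{\lambda_J}.$$
By (5.3), this has the same value for $I$ as for $I^+$. So it always equals its value $1/W_k^2$ at the root. Thus $G=(H-H_k)/W_k^2+O(\|h-\mathfrak h^{(k)}\|^2)$, and the theorem follows. ∎

### 5.2 Preliminary Identities

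For the rest of this section, $h=\mathfrak h^{(k)}$. Since $\gamma=0$, splitting a cell changes only signs outside that cell. So $|g_i|=s_J$ and $|z_i|=\zeta_J(i)$ depend only on $i$ and its cell $J$. For a nontrivial pair, $\zeta_J(i)>0$ on the half $J$ containing $i$. The slopes of a node of level $n$ and its halves satisfy
$$(s_A,s_B)=s_I\cdot\begin{cases}(\rho,\ 1)&I\text{ inner},\\(1/r_n,\ 1)&I\text{ left},\\(2/(1-r_n),\ 1/r_n)&I\text{ right}.\end{cases}$$
At the root, $s_A=s_B$.

For either half $J$ of a non-root node $I$, we claim
$$s_J\ge s_I,\qquad\zeta_J(i)\le\zeta_I(i)\quad(i\in J).\tag{5.4}$$
The first inequality is immediate. Within a cell, step $i$ reduces $|z|$ by $h_i$ times the slope. So it suffices to check the second inequality at $i=\min J$.

- If $J=A$ and $I$ is left, the two values are $(u_J-1/u_J)/2\le(u_I-1/u_I)/2$.
- If $J=B$ and $I$ is right, the two values of $|x_i|$ are $u_B\le(u_I^2+u_B^2)/(2u_I)$.
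- In all other cases, $|x_i|$ is unchanged.

Since $|z_i|=|x_i|-|g_i|$, this proves (5.4).

In a partition of a node, let $\sigma_i^-$ and $\sigma_i^+$ be $-1$ raised to the number of cells before and after the cell of $i$. The *parity* $\sigma_i^-\sigma_i^+$ does not depend on $i$. For a measure $M$ on such partitions, write $M(\cdot)$ for integration and put
$$S_i^\pm(M)=M(\sigma_i^\pm|g_i|),\qquad Z_i^\pm(M)=M(\sigma_i^\pm|z_i|).$$
If $i\in A$ and $j\in B$, a product measure $M\otimes M'$ on the two halves satisfies
$$\begin{aligned}(M\otimes M')\big(z_i(g_i-g_j)\big)&=M(|z_ig_i|)M'(1)+Z_i^+(M)S_j^-(M'),\\(M\otimes M')\big(z_j(g_j-g_i)\big)&=M'(|z_jg_j|)M(1)+Z_j^-(M')S_i^+(M).\end{aligned}\tag{5.5}$$
We call these pairs *forward* and *backward*, respectively.

### 5.3 Construction of the Law in Lemma 5.1

Write $\langle I\rangle$ and $\langle A,B\rangle$ for unit masses on the indicated partitions. For each node of positive level, we build a law $\mathbb S_I$ on partitions splitting $I$, with marginals $\mathbb P_A$ and $\mathbb P_B$. Here
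$$\mathbb P_I=(1-q_I)\langle I\rangle+q_I\mathbb S_I,$$
and singletons have $\mathbb P_I=\langle I\rangle$.

The law $\mathbb P=\mathbb S_{\rm root}$ then has the required splitting probabilities. Given that $I$ is split, its partition has law $\mathbb S_I$. So it suffices to check positivity under $\mathbb S_I$ for nontrivial pairs in opposite halves of $I$. At level one, $\mathbb S_I=\langle A,B\rangle$ and there are no such pairs. By (5.4) and $q_I\le1/2$, we always have
$$Z_i^\pm(\mathbb P_I)\ge0.\tag{5.6}$$

**Case 1: inner nodes.** Write $\mathbb P_I=\tau_I\langle I\rangle+(1-\tau_I)\mathbb B_I$, where
$$(\mathbb B_I,\tau_I)=\begin{cases}\big(\tfrac12\langle I\rangle+\tfrac12\mathbb S_I,\ 1-2q_I\big)&\text{at level one},\\\big(\tfrac14\langle I\rangle+\tfrac34\mathbb S_I,\ 1-\tfrac43q_I\big)&\text{at higher levels}.\end{cases}$$
We maintain the invariant
$$\mathbb B_I\text{ has mean parity }0,\quad S_i^-(\mathbb B_I)\ge0,\quad Z_i^+(\mathbb B_I)\ge0,\quad|S_i^+(\mathbb B_I)|\le s_I.\tag{5.7}$$
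It is immediate at level one.

At level two, label the indices $0,1,2,3$ and normalize $s_I=1$. Use the following weights.

| Partition | $\mathbb S_I$ | $\mathbb B_I$ | $(\sigma_i^+\lvert g_i\rvert)_i$ |
|---|---|---|---|
| (0123) | $0$ | $1/4$ | $(1,1,1,1)$ |
| (01)(23) | $1/3$ | $1/4$ | $(-\rho,-\rho,1,1)$ |
| (0)(1)(2)(3) | $1/3$ | $1/4$ | $(-\rho^2,\rho,-\rho,1)$ |
| (01)(2)(3) | $1/6$ | $1/8$ | $(\rho,\rho,-\rho,1)$ |
| (0)(1)(23) | $1/6$ | $1/8$ | $(\rho^2,-\rho,1,1)$ |

Under $\mathbb S_I$, each half is split with probability $q_A=q_B=1/2$, as required. Under $\mathbb B_I$, the mean parity is zero and
$$8S^-=(5+9\rho,\ 2,\ 1+\rho,\ 0),\qquad8S^+=(1-3\rho,\ 2,\ 5-3\rho,\ 8).$$
Only the second row contributes negatively to $Z_i^+$, and the first row outweighs it by (5.4). So (5.7) holds.

Nontrivial pairs start at index $0$ or $2$. For index $0$, every contribution is nonnegative and that of (01)(23) is positive. For index $2$, the total is at least $\zeta_B(2)\big[\frac13(1+\rho)+\frac16(1-\rho^2)\big]=\zeta_B(2)/3>0$.

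At level three or higher, $\tau_A=\tau_B=1/3$, and we take
$$\mathbb S_I=\tfrac13\langle A,B\rangle+\tfrac23\,\mathbb B_A\otimes\mathbb B_B.$$
Then $\mathbb B_I=\frac14\langle I\rangle+\frac14\langle A,B\rangle+\frac12\mathbb B_A\otimes\mathbb B_B$ has mean parity zero. For $i\in A$ and $j\in B$, the zero parities of the two factors give
$$S_i^+=\tfrac{1-\rho}{4}s_I,\qquad Z_i^+=\tfrac14(\zeta_I(i)-\zeta_A(i)),\qquad S_j^-=0,\qquad S_j^+=\tfrac12\big(s_I+S_j^+(\mathbb B_B)\big).$$
The remaining quantities $S_i^-$ and $Z_j^+$ are sums of nonnegative terms. This proves (5.7). Forward pairs are positive by (5.5) and (5.7).

For backward pairs, we record a more general estimate. Suppose $\mathbb S_I=\tau\langle A,B\rangle+\mathbb B_A\otimes M$, where $M\geq0$ has mass $1-\tau$, and suppose $s_A\ge s_B$. By (5.4), (5.5) and (5.7),
$$\begin{aligned}\mathbb S_I\big(z_j(g_j-g_i)\big)&\ge\tau\zeta_B(j)(s_A+s_B)-M(|z_j|)(s_A-s_B)\\&\ge\zeta_B(j)\big(s_B-(1-2\tau)s_A\big).\end{aligned}\tag{5.8}$$
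In the present case this is positive, since $\rho<3$.

The remaining cases use the bounds on $r_n$, $q_I$ and $\tau_I$ from Appendix A.2.

**Case 2: left nodes.** Take $\mathbb S_I=\mathbb P_A\otimes\mathbb P_B$. We claim
$$-s_I/2\le S_i^+(\mathbb P_I)\le s_I.\tag{5.9}$$
At level one, the values are $(1-3q_I)s_I$ and $s_I$. At level $n\ge2$, it suffices to show $|S_i^+(\mathbb S_I)|\le s_I$. For $i\in B$, this follows from (5.7). For $i\in A$, the mean parity of $\mathbb P_B$ is $\tau_B$, so induction gives the bound $\tau_Bs_I/r_n\le s_I$.

Forward pairs are positive by (5.5)–(5.7). By (5.5), (5.6) and (5.9), a backward pair contributes at least $\mathbb P_B(|z_j|)(s_B-s_A/2)$. This is positive because $r_n>1/2$ for $n\ge2$.

**Case 3: right nodes.** At level $n\ge2$, put $\tau=\tau_A$ and $M=\mathbb P_B-\tau\langle B\rangle$. This measure is nonnegative, since $\tau<0.502<1-q_B$. Take
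$$\mathbb S_I=\tau\langle A,B\rangle+\mathbb B_A\otimes M.$$
The quantity $S_i^-(\mathbb S_I)$ is nonnegative on $A$ and equals $-\tau s_B$ on $B$. The same is true at level one with $\tau=1$. So every right node of positive level satisfies
$$S_i^-(\mathbb S_I)\ge-2s_I.\tag{5.10}$$

Applying (5.10) to $B$ gives $S_j^-(M)\ge-s_B$. Also $s_A/s_B=2r_n/(1-r_n)\in[2\sqrt2,4]$. A forward pair therefore contributes at least
$$\tau\zeta_A(i)(s_A+s_B)+\mathbb B_A(|z_i|)\big((1-\tau)s_A-s_B\big)>0.$$

For $n\ge3$, backward pairs are positive by (5.8), since $\tau>0.47$. For $n=2$, we have $\tau>0.2$ and $s_A=2\sqrt2s_B$. Splitting $B$ makes $z_j=0$, so $M(|z_j|)=(1-q_B-\tau)\zeta_B(j)<0.38\,\zeta_B(j)$. The first bound in (5.8) is then positive, because $0.2(2\sqrt2+1)>0.38(2\sqrt2-1)$.

**Case 4: the root.** Take $\mathbb S_{\rm root}=\mathbb P_A\otimes\mathbb P_B$. Since $q_B\le2/9$, (5.10) gives $S_j^-(\mathbb P_B)\ge(1-3q_B)s_B>0$. So forward pairs are positive. Backward pairs are positive as in Case 2, because $s_A=s_B$. This completes the proof of Lemma 5.1. ∎

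## A Deferred Calculations

### A.1 Comparing the Two Lengths

Let $\psi_B(x)=(x+\sqrt{x^2+8B})/2$, which is increasing and convex. The numbers $y_n=W_n\rho^{-n/2}$ satisfy $y_0=1$ and $y_{n+1}=\psi_1(y_n)/\sqrt\rho$. This map preserves $[1,1.53]$.

The last piece of $\tilde{\mathfrak h}^{(k)}$ has size $U\rho^{k-3}$, where $U=7.69023\ldots$ is the size of $\pi^{(1)}\bowtie(\pi^{(1)}\bowtie\pi^{(0)})$. Define the convex functions $X=\psi_U\circ\psi_\rho$ and $Y=\psi_{\rho^2}\circ\psi_\rho\circ\psi_1$. By homogeneity,
$$\tilde W_m=\rho^{(k-3)/2}X(y_{k-3}),\qquad W_k=\rho^{(k-3)/2}Y(y_{k-3}).$$
Direct evaluation gives
$$X(1)>5.533,\qquad X'(1)>0.406,\qquad Y(1)<5.5244,\qquad Y(1.53)<5.722.$$
So the tangent to $X$ at $1$ exceeds $1.0015\,Y$ at both endpoints of $[1,1.53]$. Convexity gives $X\ge1.0015\,Y$ throughout this interval. Hence $\tilde W_m\ge1.0015\,W_k$ and $\tilde W_m^2=O(\rho^k)$.

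### A.2 The Splitting Probabilities

Equation (1.4) gives $W_n^2(1-r_n)=2\rho^{n-1}$, and therefore
$$\frac{1-r_{n+1}}{r_{n+1}^2}=\rho(1-r_n).$$
The map $r_n\mapsto r_{n+1}$ is increasing and fixes $\rho^{-1/2}$. Since $r_1=1/2<r_2=2-\sqrt2$, the sequence increases, and $0.585<r_n<0.644$ for $n\ge2$. Substituting into (5.3) gives the following values.

- An inner node with an inner parent has $q_I=(1+\rho)/(1+\rho^2)=1/2$.
- An inner node whose parent is left or right of level $n\ge2$ has $q_I=(1+1/r_n)/(1+\rho^2)<0.4$. Thus $\tau_I=1/(2\rho)>0.2$ if $n=2$, and $0.47<\tau_I<0.502$ if $n\ge3$.
- A left or right node of level $n\geq1$ has $v:=c_I/\lambda_I=r_n(1-r_n)/2\le1/8$. If $n=k$, then $q_I=2v/(1+v)\le2/9$. If $n<k$, then $c_I/c_{I^+}\le1/\rho$, so $q_I\le(v+1/\rho)/(1+v)<0.48$. When $n=1<k$, we have $q_I=(1+2\sqrt2)/9>0.42$.
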